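# Gradient Descent Learns the Perceptron: Plasticity Rules with Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A plasticity rule is applied thousands of times, and each application changes which errors come next. Can gradient descent (GD) find a good rule despite this feedback? Cristian et al. [2021] analyzed a single update of an output layer rule and concluded that GD finds the signs of the perceptron rule. We analyze GD through entire training runs, with any starting rule, step size, length of firing history and number of classes. On any sequence of tasks with margin $\gamma$ and deviation $D$, the learned rule meets the optimal mistake bound $((1+D)/\gamma)^2$ within a factor $1+\delta$, except on finitely many tasks. For a table with $d$ entries started at zero, there are $O(d/(\delta\gamma)^2)$ exceptions. The guarantee extends to adversarially perturbed inputs. We also show that correct signs do not ensure learning, find the exact margin below which they fail, and prove that training on the majority function recovers the perceptron's entries to any prescribed relative accuracy. Finally, for the cross-entropy loss, the total cost of learning the rule is bounded independently of the number of tasks.

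## 1 Introduction

An animal meets new problems throughout its life, and it solves them with synaptic mechanisms that were settled before those problems arose. Cristian et al. [2021] reproduced this phenomenon in artificial networks. They fitted a small table of synaptic updates by GD on synthetic data, froze it, and found that it trained useful and robust classifiers on other data. In this paper we prove that this can be done for the output layer, with guarantees that run from the first gradient step to the final classifier.

**Plasticity Rules.** An output layer rule tells a synapse how to change, given the recent firing of its input neuron and whether its output neuron is the correct one. Theorem 1 of Cristian et al. states that GD on an additive rule converges to the sign pattern $[-,+;+,-]$ of the perceptron. Its proof concerns two labels and one update from zero weights, and it gives no rate. Their Theorems 3 and 4 are meant to turn the sign pattern into mistake bounds.

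**Why whole runs?** Learning turns out to depend on the magnitudes of the entries as well as their signs. The rule $[-1,1;2,-2]$ has the right signs, yet it errs forever on a separable data set in 16 dimensions. We therefore judge a rule by a whole training run. The difficulty is that the rule determines which examples trigger updates, so the loss of a run is in general nonconvex and discontinuous in the rule. Our main observation is that *whenever a run makes too many mistakes, the negative gradient of its loss is correlated with the perceptron rule*, whichever rule made those mistakes.

**Summary of Results.** GD on the rule exceeds a near-optimal mistake budget only a bounded number of times, on any sequence of tasks (Theorem 1). The budget is sharp, and so is the dependence of the bound on the margin (Theorem 2). A rule with the right signs and asymmetry $\rho$ learns balanced halfspaces of margin above $\rho/2$ and can fail below it (Theorem 3). This refutes Theorems 3 and 4 of Cristian et al. for every asymmetric rule. Training on majority drives the asymmetry below any given level (Theorem 4), and a similar picture holds for cross-entropy (Theorem 5). The frozen rule then learns other tasks robustly, in any dimension and with any number of classes (Theorem 6).

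### 1.1 Related work

**Plasticity Rules.** Optimizing a synaptic rule by gradient methods goes back to Bengio et al. [1992]. Confavreux et al. [2020], Shervani-Tabar and Rosenbaum [2023] and Perin et al. [2026] discover local rules experimentally. Our model, and the question of whether GD recovers the perceptron, come from Cristian et al. [2021]. We know of no earlier mistake bound for a plasticity table learned by GD through whole runs.

**Other Learned Update Schemes.** Summing weighted losses along an unrolled run follows Andrychowicz et al. [2016]. Global convergence through many inner steps has been proved for a step size on a quadratic [Wang et al., 2021] and for looped linear transformers on Gaussian regression [Gatmiry et al., 2024]. Zhang and Cao [2026] study transformers that classify in context. Khodak et al. [2019] allow arbitrary task sequences, and tune the parameters of an algorithm that already has a regret guarantee. Here the initial rule need not learn at all.

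Chen and Hazan [2023] avoid nonconvexity through a control-theoretic relaxation. Over $K$ episodes their meta-regret grows as $\tilde O(K^{1/2})$ for quadratics and $\tilde O(K^{3/4})$ for smooth convex losses. Our excess cost does not grow with $K$, although our benchmark is a worst-case learning bound and theirs is the best method in a class. The proof of Theorem 5 begins by splitting the regret into a meta-level term and a comparator term, as in Cutkosky and Orabona [2018] and Flennerhag et al. [2023].

**Adversarial Robustness.** The perceptron's mistake bound is due to Novikoff [1962], and its extension to inseparable data to Freund and Schapire [1999]. We use Novikoff's argument both on weights and on rules. Hand-designed perceptrons that reach a prescribed margin are analyzed by Panagiotakopoulos and Tsampouka [2011] and Charles et al. [2019]. Our concern is to obtain guarantees of this kind for a rule that is learned.

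## 2 Learning an Output Layer Rule

Let $\Sigma=\{0,1\}^T$ be the set of firing patterns over $T$ rounds, and let $h:\Sigma\to[-1,1]$ give the activity that the output layer reads. An example consists of patterns $s_1,\dots,s_n$ and a label $y$ among $C$ classes. Its feature vector is $x=(h(s_1),\dots,h(s_n))/\sqrt n$. The weights $W\in\mathbb R^{C\times n}$ have one row $W_c$ per class. Norms are Euclidean (Frobenius for weights), and linear maps carry the operator norm.

A *rule* is a table $r:\Sigma\times\{+,-\}\to\mathbb R$. Applying it against a rival class $c\ne y$ adds $r(s_i,+)/\sqrt{2n}$ to $W_{y,i}$ and $r(s_i,-)/\sqrt{2n}$ to $W_{c,i}$, for every $i$. This increment is linear in $r$, and we write it as $\Phi r$. The *perceptron* is the rule $r^*(s,\pm)=\pm h(s)$, so $\|r^*\|^2\le 2^{T+1}$. We have

$$\|\Phi r\|\le\|r\|_\infty\le\|r\|,\qquad z:=\Phi r^*=\frac{(e_y-e_c)x^\top}{\sqrt2},\qquad \|z\|\le1. \tag{1}$$

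**Two classes.** For labels $y=\pm1$, only $w=(W_+-W_-)/\sqrt2$ matters. The update is

$$w_i\leftarrow w_i+y\,g(s_i)/\sqrt n,\qquad g(s)=\tfrac12\big(r(s,+)-r(s,-)\big).$$

Binary tasks thus see only the *antisymmetric part* $r^{\rm a}(s,\pm)=\pm g(s)$. When $T=1$ and $h=\pm1$, the rule $[-a,a;b,-b]$ has $g=-a$ where $h=-1$, and $g=b$ where $h=1$.

**Tasks.** A task is a finite sequence of examples, with repetitions allowed. It has *margin $\gamma$ and deviation $D$* if some $U$ with $\|U\|=1$ satisfies

$$\sum_j\max\Big\{0,\ \gamma-\min_{c\ne y_j}\frac{(U_{y_j}-U_c)\cdot x_j}{\sqrt2}\Big\}^2\le D^2 .$$

For two classes and $U=(u,-u)/\sqrt2$, the minimum is the usual $y_j\,u\cdot x_j$.

**Training.** Fix a robustness radius $\epsilon\ge0$. The loss of an example against a rival $c$ is

$$\ell(W)=\big(\epsilon\|W_y-W_c\|-(W_y-W_c)\cdot x\big)/\sqrt2 .$$

The example is *vulnerable* if $\ell(W)\ge0$ for some $c\ne y$. Equivalently, moving $x$ by at most $\epsilon$ can make a wrong class tie or win. For $\epsilon=0$ this is a mistake, with ties counted as mistakes.

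An *episode* starts at $W_0=0$, goes through a task, and applies a fixed rule to each vulnerable example, against the first such rival. It *fails*, and stops, if it reaches $B$ updates. Index the updates by $t$, with maps $\Phi_t$ and losses $\ell_t$. Then $W_t=J_tr$, where $J_t=\Phi_1+\dots+\Phi_t$.

**GD on the rule.** Fix a slack $\sigma>0$ and a step size $\eta>0$. A successful episode has loss zero and leaves the rule unchanged. A failed episode has loss

$$L(r)=B^{-3/2}\sum_{t=1}^B\omega_t\,\ell_t(J_{t-1}r),\qquad \omega_t=\frac1{1+\lambda t},\qquad \lambda=\frac{\epsilon+\sigma/2}{\sqrt B}, \tag{2}$$

and is followed by the step $r\leftarrow r-\eta\nabla L(r)$.

Here $\nabla L$ is what backpropagation returns. The record of updates is held fixed, and the norm is given derivative zero at the origin. For a fixed task the record is a semialgebraic function of $r$ with finitely many values, so $\nabla L$ is the true gradient for almost every $r$. The procedure makes no use of $r^*$.

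## 3 Cross-task Generalization of Learned Rules

Our main theorem assumes nothing about how the tasks are related. Their dimensions, classes and separators may differ, and an adversary may choose each one after seeing the current rule.

**Theorem 1.** *Consider any finite or infinite sequence of tasks, each having some margin $\gamma$ and deviation $D$ with*

$$\gamma-\epsilon-\frac{1+D}{\sqrt B}\ \ge\ \sigma. \tag{3}$$

*For every starting rule $r_0$ and every step size $\eta>0$, the number of failed episodes is at most*

$$\frac{104\,\|r^*\|^2}{\sigma^2}+\frac{4\,\|r^*\|\,\|r_0\|}{\eta\sigma}.$$

*In particular, GD reaches its final rule after at most this many steps.*

For example, fix $\gamma>\epsilon$, $D$ and $0<\delta<1$. Take $r_0=0$, $\sigma=\delta(\gamma-\epsilon)$, and the least $B$ that satisfies (3). On all but $O(2^T/\sigma^2)$ tasks, the number of vulnerable examples is less than

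$$\frac1{(1-\delta)^2}\left(\frac{1+D}{\gamma-\epsilon}\right)^2 .$$

The proof uses only $\|\Phi\|\le1$, $\Phi r^*=z$ and $\|x\|\le1$. It therefore also covers real-valued activities and any linear parameterization of the rule with these properties.

The next theorem shows that positive slack is necessary, and that GD can need order $1/\sigma^2$ steps.

**Theorem 2.** *Let $\epsilon=0$, $T=1$, $h=\pm1$ and $C=2$.*

*(a) If $B$ is a power of two and $\gamma\ge B^{-1/2}$, every rule fails on some task with margin $\gamma$ and deviation $D$ such that $B=((1+D)/\gamma)^2$. Every deterministic online learner makes $B$ mistakes on some such task.*

*(b) Let $n\ge3$ be odd, $\sigma=1/(2n)$ and $B=4n^2$. For every $\eta>0$ there are a starting rule with $\|r_0\|\le\eta$ and tasks satisfying (3) on which GD fails at least $1/(8\sigma^2)$ times.*

When earlier rounds carry useful information, the same procedure can do much better than the perceptron. Here is a deliberately simple instance. Let $T=2$, and let $h=\pm1$ read the second round. Call a binary task *cued* if some $u\in\{\pm n^{-1/2}\}^n$ separates it with margin $\gamma$, and neuron $i$ fires in the first round exactly when $yu_i>0$.

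**Proposition 1.** *With $\epsilon=0$, $B=2$ and $r_0=0$, GD fails on at most $8/\gamma^2$ tasks in any sequence of cued tasks, so all the others take one update. If $\gamma=2^{-k}$, the perceptron makes $1/\gamma^2$ updates on some cued task.*

### 3.1 Identifying the learned rule

How close to the perceptron must a rule be in order to transfer? Cristian et al. consider *balanced* separators, meaning unit vectors $u$ with $\sum_iu_i=0$. For these we find the exact threshold.

**Theorem 3.** *Let $r=[-a,a;b,-b]$ with $b\ge a>0$, let $\rho=(b-a)/(b+a)$, and let $\epsilon=0$.*

*(a) If $\gamma>\rho/2$, the number of updates on any task with a balanced separator of margin $\gamma$ is bounded by a function of $\gamma$ and $\rho$.*

*(b) If $0<\gamma<\rho/2$, there is a finite data set with a balanced separator of margin at least $\gamma$ on which every nonempty sequence of updates leaves some example strictly misclassified.*

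Part (b) contradicts Theorems 3 and 4 of Cristian et al. whenever $b>a$. Their argument bounds $(b-a)\sum_{i:x_i=1}w_i$ by a constant, but this term scales with $w$.

Transfer at margin $\gamma$ thus requires relative accuracy of order $\gamma$. GD reaches this accuracy from a single target function. Suppose the range of $h$ is $\{-1,1\}$, and let $m=2j+1\ge3$. For each pair of patterns with $h(s)=1$ and $h(s')=-1$, form two examples on $m$ neurons:

- $j+1$ copies of $s$ and $j$ copies of $s'$, labeled $+$;
- $j$ copies of $s$ and $j+1$ copies of $s'$, labeled $-$.

Both are labeled by majority. The list of the $m$ cyclic shifts of such an example is an *orbit*. There are $P\le2^{2T-1}$ orbits, so two when $T=1$. The task of an orbit repeats it $B$ times. Call a rule *$\rho$-accurate* if $\|r-\alpha r^*\|_\infty\le\rho\alpha$ for some $\alpha>0$.

**Theorem 4.** *Cycle through the orbit tasks with $\epsilon=0$, $B=4m^2$ and $\sigma=1/(2m)$. For every $r_0$ and $\eta>0$, the rule stops changing after $O(2^Tm^2+2^{T/2}m\|r_0\|/\eta)$ gradient steps, and its antisymmetric part is then $(2/m)$-accurate. If $r_0$ is antisymmetric, for instance zero, the final rule itself is $(2/m)$-accurate.*

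For $T=1$ this gives the sign pattern $[-,+;+,-]$ and also determines the entries, up to scale and a relative error of $2/m$.

### 3.2 The cross-entropy loss

Cristian et al. train with cross-entropy and take a gradient step after every batch. Our method covers both features, with no separability assumption, when the network samples its prediction from the softmax.

An episode now has $N$ examples, indexed by $t$. The network draws $c_t$ from $\pi_t=\mathrm{softmax}(W_{t-1}x_t/\sqrt2)$. If $c_t\ne y_t$ it applies the rule against $c_t$, and otherwise $\Phi_t=0$. Put

$$f_t(W)=-\ln\mathrm{softmax}(Wx_t/\sqrt2)_{y_t},\qquad \omega_t=\frac1{1+t/N}\in[\tfrac12,1].$$

The loss of episode $k$ is $L_k=\sum_t\omega_tf_t(W_{t-1})$, and the loss of fixed weights $U$ on it is $F_k(U)=\sum_t\omega_tf_t(U)$. After each episode, GD takes a step along the backpropagated gradient of $L_k$, with the sampled predictions held fixed.

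**Theorem 5.** *Let $0<2\eta N^2\le\alpha<1$. For every $r_0$, any $K$ tasks and any weights $U_1,\dots,U_K$,*

$$(1-\alpha)\sum_{k=1}^K\mathbb E L_k\ \le\ \sum_{k=1}^K\Big(F_k(U_k)+\frac{\|U_k\|^2}{2\alpha}\Big)+\frac{\|r_0-\alpha r^*\|^2}{2\eta}.$$

*Suppose further that $\eta\le1/(4N^2)$, and that each task consists of $N$ independent uniform examples from a uniformly random orbit. Then the antisymmetric part of the rule used in a uniformly random episode is $(2/m)$-accurate, except with probability at most*

$$\frac{3P}{N}\Big(2+2m^2\ln^2N+\frac{\|r_0-r^*/2\|^2}{\eta K}\Big).$$

The sum on the right of the first inequality has the form of the usual guarantee for GD on the *weights* with step size $\alpha$. The last term is the entire price of learning the rule, and it does not depend on $K$.

## 4 Adversarial Robustness of Learned Rules

Theorem 1 with $\epsilon>0$ bounds the number of vulnerable examples while the rule is still being learned. An accurate rule keeps such a guarantee after it is frozen, even if it was never trained against perturbations.

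**Theorem 6.** *On any task with margin $\gamma>\epsilon+2\rho$ and deviation $D$, a $\rho$-accurate rule encounters at most*

$$\left(\frac{1+D}{\gamma-\epsilon-2\rho}\right)^2$$

*vulnerable examples, in any dimension and with any number of classes.*

Theorems 4 and 6 together give the full transfer statement. Start from the zero rule, take $O(2^Tm^2)$ gradient steps on binary majority, and freeze the result. For any separable data set with margin $\gamma$ and any radius $\epsilon<\gamma-4/m$, cycle through the data with the frozen rule. After at most $(\gamma-\epsilon-4/m)^{-2}$ updates, every training example is classified correctly under all feature perturbations of length $\epsilon$.

## 5 Discussion

A bad rule produces its own evidence for correction. On a task with a margin, the directions of many mistakes must add up to a long vector, so later mistakes are positively correlated with earlier ones. The derivative of the loss in the direction of the perceptron measures this correlation. Discounting lets the same correlation control the size of the whole gradient, which yields the sharp rate in Theorem 1 and the constant cost in Theorem 5.

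Our results concern additive rules at the output layer, with losses accumulated along the run. For cross-entropy we identify most iterates, but we do not prove that the last one converges. Is there an analogue of Theorem 1 for multiplicative rules, with Winnow in place of the perceptron? Can anything similar be proved for the recurrent rule, which never sees a label?

# Supplementary Material

## A Mathematical proofs

Theorem 1 rests on the following lemma.

**Lemma 1.** *Suppose a rule $r$ fails on a task satisfying (3), and let $v=-\nabla L(r)$. Then*

$$\langle v,r\rangle\le0,\qquad \langle v,r^*\rangle\ge\frac\sigma2,\qquad \langle v,r^*\rangle\ge\frac{\sigma}{52}\|v\|^2 .$$

*Proof.* The gradient of $\ell_t$ at $W_{t-1}$ is $q_t-z_t$, where $z_t=\Phi_tr^*$ and $q_t$ comes from the norm term, so that $\|q_t\|\le\epsilon$. Hence

$$B^{3/2}v=\sum_{t=1}^B\omega_tJ_{t-1}^\top(z_t-q_t). \tag{4}$$

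By homogeneity, $\langle q_t-z_t,W_{t-1}\rangle=\ell_t(W_{t-1})\ge0$. Since $J_{t-1}r=W_{t-1}$, the first claim follows.

Let $Z_t=J_tr^*=z_1+\dots+z_t$ and $\mu=\epsilon+\sigma/2=\lambda\sqrt B$. Define

$$p_t=\omega_t\|Z_t\|,\qquad \kappa_t=\frac{\omega_{t+1}}{\omega_t}\le1,\qquad \Delta=p_B-\sqrt B,\qquad E=\sum_{t=1}^{B-1}\kappa_t(p_t-\sqrt B)^2,$$

and put $\Gamma=2+\Delta^2/B+E/B^2$. We show that $\langle v,r^*\rangle\ge\sigma\Gamma/4$ and $\|v\|^2\le13\Gamma$. As $\Gamma\ge2$, these imply the other two claims.

*The endpoint.* The updates occur at distinct positions of the task. By Cauchy–Schwarz and (3),

$$\|Z_B\|\ge\langle U,Z_B\rangle\ge\gamma B-D\sqrt B\ge(\epsilon+\sigma)B+\sqrt B .$$

Since $\sqrt B/\omega_B=\sqrt B+\mu B$, this gives

$$\Delta/\omega_B\ge\sigma B/2. \tag{5}$$

*The correlation.* We have $2\langle z_t-q_t,Z_{t-1}\rangle\ge\|Z_t\|^2-\|Z_{t-1}\|^2-1-2\mu\|Z_{t-1}\|$. Multiply by $\omega_t$ and sum by parts, using $\omega_t-\omega_{t+1}=\lambda\omega_t\omega_{t+1}$ and $\omega_t\le1$:

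$$2B^{3/2}\langle v,r^*\rangle\ \ge\ \frac{p_B^2}{\omega_B}+\sum_{t=1}^{B-1}\kappa_t(\lambda p_t^2-2\mu p_t)-B .$$

Now $\lambda p^2-2\mu p=\lambda(p-\sqrt B)^2-\lambda B$ and $B+\lambda B^2=B/\omega_B$. So the right side is at least

$$\frac{p_B^2-B}{\omega_B}+\lambda E=\frac{2\sqrt B\,\Delta+\Delta^2}{\omega_B}+\lambda E\ \ge\ \sigma B^{3/2}+\lambda(B\Delta^2+E),$$

where we used (5) and $1/\omega_B\ge\lambda B$. Since $\lambda\ge\sigma/(2\sqrt B)$, we obtain $\langle v,r^*\rangle\ge\sigma\Gamma/4$.

*The norm.* Put $A_t=\omega_tJ_{t-1}$. From $\|J_{t-1}\|\le t$ we get $\|A_t\|\le t\omega_t\le1/\lambda$. Moreover $A_{t+1}-A_t=\omega_{t+1}(\Phi_t-\lambda A_t)$, which has norm at most $2\omega_{t+1}$. Summation by parts gives

$$\sum_{t=1}^BA_t^\top z_t=A_B^\top Z_B-\sum_{t=1}^{B-1}(A_{t+1}-A_t)^\top Z_t .$$

The norm of this vector is at most

$$Bp_B+2\sum_{t=1}^{B-1}\kappa_tp_t\ \le\ B(\sqrt B+\Delta)+2\big(B^{3/2}+\sqrt{BE}\big).$$

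The terms $q_t$ in (4) contribute at most $\epsilon B/\lambda\le B^{3/2}$. Therefore $\|v\|\le4+\Delta/\sqrt B+2\sqrt E/B$, and Cauchy–Schwarz gives $\|v\|^2\le(8+1+4)\Gamma$. □

*Proof of Theorem 1.* Let $v_1,\dots,v_K$ be the negative gradients at the first $K$ failures, and let $r_K=r_0+\eta\sum_kv_k$. Put $X=\sum_k\langle v_k,r^*\rangle$. By Lemma 1, $X\ge K\sigma/2$ and

$$\|r_K\|^2\le\|r_0\|^2+\eta^2\sum_k\|v_k\|^2\le\|r_0\|^2+52\eta^2X/\sigma .$$

On the other hand,

$$\eta X-\|r^*\|\|r_0\|\le\langle r_K,r^*\rangle\le\|r^*\|\|r_K\| .$$

If the left side is positive, squaring and dividing by $\eta^2X$ gives

$$X\le\frac{52\|r^*\|^2}{\sigma}+\frac{2\|r^*\|\|r_0\|}{\eta}.$$

Otherwise this bound holds trivially. The theorem follows from $K\le2X/\sigma$. □

From now on, $\hat{\mathbf 1}$ denotes the all-ones vector scaled to unit length.

*Proof of Theorem 2.* (a) We use the classical adversary. Present the normalized rows $x_1,\dots,x_B$ of a Hadamard matrix, each labeled opposite to the learner's prediction. The unit vector $u=B^{-1/2}\sum_jy_jx_j$ has $y_j\,u\cdot x_j=B^{-1/2}$ for all $j$. So the task has margin $\gamma$ and deviation $D=\gamma\sqrt B-1$.

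(b) Let $r^1(s,\pm)=\pm1$. The rules $r^*$ and $r^1$ are orthogonal, have squared norm $4$, and span the antisymmetric rules. Gradients on binary tasks are antisymmetric, so GD preserves this span.

Let $\gamma=1/n$. Suppose $r=\alpha r^*+\beta r^1$ with $\beta\ne0$ and $0\le\alpha\gamma\le|\beta|$, and put $\theta=-\operatorname{sign}\beta$. Take the cyclic shifts of a sign vector with coordinate sum $\theta$, all labeled $+$. Their feature vectors satisfy $x\cdot\hat{\mathbf 1}=\theta\gamma$ and have mean $\theta\gamma\hat{\mathbf 1}$. Any task made of them has margin $\gamma$ and deviation $0$, so it satisfies (3).

Let $X_{t-1}$ be the sum of the examples presented so far, and choose $x_t$ to minimize $x_t\cdot X_{t-1}$. Comparing with the mean gives $x_t\cdot X_{t-1}\le\gamma^2(t-1)$. By induction every example triggers an update, because $w_{t-1}=\alpha X_{t-1}+\beta(t-1)\hat{\mathbf 1}$ and

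$$w_{t-1}\cdot x_t\le\gamma(t-1)(\alpha\gamma-|\beta|)\le0 .$$

So the episode fails. Put $V=\gamma B^{-3/2}\sum_t\omega_t(t-1)$, which lies in $(0,1]$. By (4) and Lemma 1, $\langle v,r^1\rangle=\theta V$ and $0<\langle v,r^*\rangle\le\gamma V$. The step therefore changes $\beta$ by $\eta\theta V/4$ and increases $\alpha$ by at most $\eta\gamma V/4$.

Start at $\alpha=0$ and $\beta=\eta V/8$. Then $\beta$ only changes sign, and $\alpha\gamma\le|\beta|$ still holds after $k$ steps whenever $k\le1/(2\gamma^2)=1/(8\sigma^2)$. □

*Proof of Proposition 1.* Let $r^\circ(s,\pm)=\pm1$ if $s$ fires in the first round, and $\mp1$ otherwise. Then $\|r^\circ\|^2=8$, and on a cued task $\Phi r^\circ=(u,-u)/\sqrt2$ for every example. At a failure, $v=\nu\,\Phi_1^\top z_2$ with $\nu=2^{-3/2}\omega_2$. So $\langle v,r\rangle\le0$, $\|v\|\le\nu$ and $\langle v,r^\circ\rangle\ge\nu\gamma$. After $K$ failures,

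$$K\eta\nu\gamma\le\langle r_K,r^\circ\rangle\le\eta\nu\sqrt{8K},$$

whence $K\le8/\gamma^2$.

For the second claim, take the $k$-th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its $4^k$ rows are orthogonal and each sums to $2^k$. Label them all $+$, and cue them with $u=\hat{\mathbf 1}$. The margin is $2^{-k}$, and the perceptron updates on every row. □

*Proof of Theorem 3.* Scaling a rule by a positive constant does not change when it updates. So we may assume $a+b=2$, and the update is $w\leftarrow w+y(x+\rho\hat{\mathbf 1})$.

(a) Since $u\perp\hat{\mathbf 1}$, after $t$ updates we have $\gamma t\le u\cdot w_t\le\|w_t\|\le2t$. Write $\hat w=w/\|w\|$ and $\phi(w)=u\cdot\hat w$. Then

$$\nabla\phi=\frac{u-\phi\hat w}{\|w\|},\qquad \nabla^2\phi=-\frac{u\hat w^\top+\hat wu^\top+\phi\,(I-3\hat w\hat w^\top)}{\|w\|^2},$$

so $\|\nabla^2\phi\|\le4/\|w\|^2$.

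Consider an update from $w_t$ with $t\ge1$. There $\phi>0$ and $y\,\hat w\cdot x\le0$. Also $\phi^2+(\hat w\cdot\hat{\mathbf 1})^2\le1$, so $\phi\,|\hat w\cdot\hat{\mathbf 1}|\le1/2$. Hence

$$(u-\phi\hat w)\cdot y(x+\rho\hat{\mathbf 1})\ge\gamma-\rho/2 .$$

The step has length at most $2$, and $\|w\|\ge u\cdot w\ge\gamma t$ along it. Taylor's theorem gives

$$\phi(w_{t+1})-\phi(w_t)\ge\frac{\gamma-\rho/2}{2t}-\frac{8}{\gamma^2t^2}.$$

Since $0<\phi\le1$, summing shows that $M$ updates are possible only if $\frac12(\gamma-\rho/2)\ln M\le1+14/\gamma^2$.

(b) Choose a rational $\gamma'\in[\gamma,\rho/2)$ and an even $k$ such that $\gamma'k$ is an integer. Let $n=2k$. The data are all sign vectors whose first $k$ entries sum to $0$ and whose last $k$ entries sum to $-2\gamma'k$, labeled $+$. The balanced vector $u=(1,\dots,1,-1,\dots,-1)/\sqrt n$ separates them with margin $\gamma'$.

Every update increases the sum of the last $k$ weights by $k(\rho-2\gamma')/\sqrt n>0$. The mean feature vector is $0$ on the first block and $-2\gamma'/\sqrt n$ on the second. So after any nonempty sequence of updates the mean of $w\cdot x$ over the data is negative, and some example is strictly misclassified.

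The same construction works with all labels reversed, so the convention for breaking the tie at $w=0$ is irrelevant. The example in the introduction has $\rho=1/3$, $k=8$ and $\gamma'=1/8$. □

*Proof of Theorem 4.* Every orbit has margin $1/m$ and deviation $0$, with separator $\hat{\mathbf 1}$. So (3) holds, and Theorem 1 bounds the number of steps. The tasks are cycled, so the final rule succeeds on all of them.

Within an orbit, every update changes $\sum_iw_i$ by the same amount, and the vectors $yx$ sum to $\hat{\mathbf 1}$. Suppose that amount is nonpositive. Then at all times some example of the orbit has $y\,w\cdot x\le0$. Every pass therefore contains an update, and the episode fails. Consequently the final rule satisfies

$$(j+1)g(s)+j\,g(s')>0,\qquad j\,g(s)+(j+1)g(s')<0 \tag{6}$$

whenever $h(s)=1$ and $h(s')=-1$.

These inequalities give $(j+1)^2g(s)>-j(j+1)g(s')>j^2g(s)$. So $g(s)>0>g(s')$, and $|g(s)|$ and $|g(s')|$ are within a factor $(j+1)/j$ of each other. Thus $g$ has the sign of $h$ everywhere, and any two values of $|g|$ are within a factor $(j+1)^2/j^2$. Let $\alpha$ be the midpoint of the range of $|g|$. Then

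$$\frac{\|g-\alpha h\|_\infty}{\alpha}\le\frac{(j+1)^2-j^2}{(j+1)^2+j^2}=\frac{2m}{m^2+1}<\frac2m .$$

Finally, the loss depends on $r$ only through $g$. Every gradient is therefore antisymmetric, which proves the last claim. □

*Proof of Theorem 5.* Condition on everything that precedes an episode, and drop the index $k$. Let $z_t=\Phi_tr^*=(e_{y_t}-e_{c_t})x_t^\top/\sqrt2$. Its expectation given the earlier predictions is

$$\bar z_t=(e_{y_t}-\pi_t)x_t^\top/\sqrt2=-\nabla f_t(W_{t-1}).$$

So the next rule is $r'=r+\eta v$, where $v=\sum_t\omega_tJ_{t-1}^\top\bar z_t$. Define

$$S_\tau=\sum_{t>\tau}\omega_tz_t,\qquad \tilde v=\sum_{t=1}^N\omega_tJ_{t-1}^\top z_t=\sum_{\tau=1}^{N}\Phi_\tau^\top S_\tau,\qquad M=\sum_{t=1}^N\omega_t\|z_t\|^2 .$$

The difference $\tilde v-v$ is a sum of martingale differences, and $\|J_{t-1}\|\le N$. Hence

$$\mathbb E\tilde v=\mathbb Ev,\qquad \mathbb E\|\tilde v-v\|^2\le N^2\,\mathbb EM .$$

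Convexity of $f_t$ gives $f_t(W_{t-1})-f_t(U)\le\langle\bar z_t,U-W_{t-1}\rangle$. Summing with weights $\omega_t$,

$$\mathbb EL-F(U)\le\mathbb E\big[\langle S_0,U\rangle-\alpha\langle\tilde v,r^*\rangle\big]+\mathbb E\langle v,\alpha r^*-r\rangle . \tag{7}$$

For the first term, use $\langle\tilde v,r^*\rangle=\sum_\tau\langle z_\tau,S_\tau\rangle$, $S_{\tau-1}=S_\tau+\omega_\tau z_\tau$ and $S_N=0$:

$$2\langle\tilde v,r^*\rangle=\sum_{\tau=1}^N\frac{\|S_{\tau-1}\|^2-\|S_\tau\|^2}{\omega_\tau}-M=\frac{\|S_0\|^2}{\omega_1}+\frac1N\sum_{\tau=1}^{N}\|S_\tau\|^2-M .$$

Since $\|\tilde v\|^2\le N\sum_{\tau\ge1}\|S_\tau\|^2$, this is at least $\|S_0\|^2+\|\tilde v\|^2/N^2-M$. Also $\langle S_0,U\rangle-\frac\alpha2\|S_0\|^2\le\|U\|^2/(2\alpha)$. So the first term of (7) is at most

$$\frac{\|U\|^2}{2\alpha}-\frac{\alpha}{2N^2}\mathbb E\|\tilde v\|^2+\frac\alpha2\mathbb EM .$$

The second term of (7) equals

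$$\frac{\|r-\alpha r^*\|^2-\mathbb E\|r'-\alpha r^*\|^2}{2\eta}+\frac\eta2\mathbb E\|v\|^2,$$

and

$$\frac\eta2\mathbb E\|v\|^2\le\eta\,\mathbb E\|\tilde v\|^2+\eta N^2\,\mathbb EM\le\frac{\alpha}{2N^2}\mathbb E\|\tilde v\|^2+\frac\alpha2\mathbb EM .$$

The terms in $\|\tilde v\|^2$ cancel. The conditional probability of an update at time $t$ is $1-\pi_t(y_t)\le f_t(W_{t-1})$, so $\mathbb EM\le\mathbb EL$. We conclude that

$$(1-\alpha)\mathbb EL\le F(U)+\frac{\|U\|^2}{2\alpha}+\frac{\|r-\alpha r^*\|^2-\mathbb E\|r'-\alpha r^*\|^2}{2\eta}.$$

Taking expectations and summing over episodes proves the first claim.

For the second claim, take $\alpha=1/2$ and $U_k=(m\ln N)(\hat{\mathbf 1},-\hat{\mathbf 1})/\sqrt2$. Every example has $f_t(U_k)=\ln(1+1/N)$, so $F_k(U_k)\le1$. The first claim gives

$$\frac1K\sum_k\mathbb EL_k\le2+2m^2\ln^2N+\frac{\|r_0-r^*/2\|^2}{\eta K}.$$

Suppose the antisymmetric part of the current rule is not $(2/m)$-accurate. Then it violates the inequality in (6) for some orbit, and that orbit is drawn with probability $1/P$. In that case $w\cdot\hat{\mathbf 1}\le0$ throughout the episode, so $y\,w\cdot x$ has nonpositive conditional mean for each fresh example. By Jensen's inequality, each example has expected loss at least $\ln2$. Such a rule therefore has expected episode loss at least $N\ln2/(2P)\ge N/(3P)$. Comparing with the last display proves the claim. □

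*Proof of Theorem 6.* Scale the rule so that $\alpha=1$. By (1), $W_t=W_{t-1}+z_t+\xi_t$ with $\|\xi_t\|\le\rho$. Vulnerability gives $\langle z_t,W_{t-1}\rangle\le\epsilon\|W_{t-1}\|$, and so

$$\|W_t\|\le\sqrt{(\|W_{t-1}\|+\epsilon)^2+1}+\rho .$$

For $\xi\ge0$ we have $\sqrt{(\sqrt{t-1}+\xi)^2+1}\le\sqrt t+\xi$. Induction then gives $\|W_t\|\le\sqrt t+(\epsilon+\rho)t$. On the other hand,

$$\|W_t\|\ge\langle U,W_t\rangle\ge(\gamma-\rho)t-D\sqrt t .$$

Hence $(\gamma-\epsilon-2\rho)\sqrt t\le1+D$. □
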